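# Worst-Case Transients of Decentralized Adaptive TD(λ) Learning: Nonasymptotic Lower and Upper Bounds

Claude

*Autonomous unpublished manuscript*

***Abstract*—The decentralized adaptive temporal-difference (TD) algorithm D-AMSTD(λ) was designed to make multiagent policy evaluation less sensitive to the learning rate. This article shows where that insensitivity ends. Consider $N$ agents, $d$ features, a constant learning rate $\alpha$, and a second-moment floor $\epsilon$, and suppose that $K=\alpha/\sqrt\epsilon$ exceeds a constant depending on the discount, trace, and moment parameters. We construct instances of polynomial size, conditioning, and mixing time on which every agent's error becomes exponentially larger than the rewards. For $d\ge40$, the ratio reaches $K^{\Omega(d)}$ on every network. On a cycle with fixed nonsymmetric doubly stochastic weights and $N\ge Cd\log K$, it reaches $\exp(\Omega(\sqrt{Nd\log K}))$, even for $d=1$. If the clipping level bounds the gradients, these errors last for exponentially many iterations. Under the same clipping condition, and for networks with self-loops and weights bounded below, we prove upper bounds whose exponents match up to logarithmic factors over polynomial horizons. Maximum consensus on the second moment removes the exponential growth.**

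***Index Terms*—Adaptive gradient methods, finite-time bounds, lower bounds, multiagent reinforcement learning, temporal-difference (TD) learning.**

## I. Introduction

Estimating the value of a fixed policy is a basic task of reinforcement learning, and TD learning [2] with linear function approximation [3] is its standard solution. When the rewards are spread over a network of agents, each agent can combine a local TD update with an average of its neighbors' weights. Finite-time bounds for this scheme are known [4], [5], but they require a suitably small learning rate.

To ease the choice of that rate, Zhu et al. [1] proposed **D-AMSTD(λ)**. It applies AMSGrad [6], in a clipped version of the decentralized form of Chen et al. [7], to the TD(λ) direction. Their finite-time bound uses no projection, and their experiments suggest robustness to large learning rates. However, the analysis treats small learning rates, and it depends on a gradient bound $G_\infty$ that comes from an assumption on the iterates.

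There is good reason to hope for more. A single AMSGrad agent moves each coordinate by at most $\alpha/\sqrt{1-\beta_2}$ per iteration, whatever $\alpha$ and $\epsilon$ are. Moreover, avoiding the exponential transients of untuned gradient descent is a known advantage of adaptive methods [8]. This raises the following question.

*Can the guarantees of D-AMSTD(λ) be extended to every learning rate, with constants that are polynomial in the sizes of the problem and the network?*

The answer is negative, for two reasons. First, the second moment reaches the update one iteration late, so each fresh coordinate can amplify the error once. Second, an agent reports only the *increments* of its running maximum. A network with drift carries these reports away while the agent keeps its record. When the same large gradient occurs again, the agent reports nothing and takes an unnormalized step, which produces a still larger gradient.

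With $K=\alpha/\sqrt\epsilon$ above a constant, our contributions are as follows.

1) For $d\ge40$ and every network, we construct an instance with error $\alpha K^{\Omega(d)}$.
2) On a nonsymmetrically weighted cycle with $N\ge Cd\log K$, we construct an instance with error $\alpha\exp(\Omega(\sqrt{Nd\log K}))$. For $d\le3$, this holds even if the delay is removed. In both constructions, the error persists exponentially long when $G_\infty$ bounds the gradients.
3) For such $G_\infty$, and for networks with self-loops and weights bounded below, we prove pathwise upper bounds. Over polynomial horizons, they show that the first exponent is optimal for symmetric weights and the second for general weights, up to logarithmic factors.

*Organization:* Section II discusses related work. Sections III and IV describe the problem and the algorithm. Section V states the results, and Section VI proves them. Section VII works out an exact example, and Section VIII concludes.

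*Notation:* The Euclidean norm is $\|\cdot\|$, the $j$th entry of $x$ is $x(j)$, and $e_j$ is the $j$th unit vector. Squares, roots, quotients, maxima, minima, and inequalities of vectors are entrywise, as is the product $\odot$. Omitting the agent index denotes the family over all agents, and $(Ax)_i=\sum_k a_{ik}x_k$. The network average of the weights is $\overline\theta_t$. Logarithms are natural.

## II. Related Work

Adaptive TD learning for one agent was analyzed, with projections, by Xiong et al. [9] and Sun et al. [10]. More recent single-agent work reduces the tuning needed by ordinary TD learning [11], [12]. The decentralized analyses [4], [5] concern nonadaptive updates. None of these involves consensus on a second moment.

The closest algorithmic work is [7]. It shows that unsynchronized adaptive rates can lead to a wrong limit and introduces the consensus rule used in [1]. It proves convergence for $L$-smooth objectives under bounded gradients and $\alpha\le\sqrt\epsilon/(16L)$. The delay is introduced there to overlap communication with computation, and an undelayed version is noted to have similar guarantees. Huang et al. [13] obtain guarantees without tuning for AdaGrad-type step-size tracking in minimax problems. They allow nonsymmetric doubly stochastic weights, but also assume bounded gradients. Our results quantify what such an assumption conceals for the AMSGrad rule.

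The closest lower bound is that of Yang et al. [8]. They show that untuned gradient descent can grow exponentially and then recover slowly, and that a gradient bound hides this cost. They also prove that deterministic, momentum-free AMSGrad-norm avoids it. Separately, delayed normalization is known to need care: Li and Orabona [14] restrict the step size, and ADOPT [15] adds clipping against small second moments. To our knowledge, the exponential dependence on $d$, the effect of network drift, and the corresponding upper bounds are new.

Our proofs borrow two classical tools. These are exponentially weighted norms for systems with drift [17], and the fact that doubly stochastic averaging cannot decrease a sum of logarithms [18].

## III. Preliminaries

### A. Multiagent Policy Evaluation

A fixed policy induces a finite Markov chain $s_1,s_2,\ldots$, which all $N$ agents observe. Agent $i$ receives the reward $r_{i,t}=\mathcal R_i(s_t,s_{t+1})$. The agents approximate the discounted value of their average reward by $\phi(s)^\top\theta$, where $\phi(s)\in\mathbb R^d$. The discount factor is $\gamma\in(0,1)$, and $\Phi$ is the matrix with rows $\phi(s)^\top$.

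### B. TD(λ) Learning

For $\lambda\in[0,1]$ and $z_0=0$, the trace, the TD error, and the local gradient are

$$
\begin{aligned}
z_t&=\gamma\lambda z_{t-1}+\phi(s_t), & p_t&=\gamma\phi(s_{t+1})-\phi(s_t),\\
\delta_{i,t}&=r_{i,t}+p_t^\top\theta_{i,t}, & g_{i,t}&=z_t\delta_{i,t}.
\end{aligned}\tag{1}
$$

The optimal weight solves $\bar Q\theta^*+\bar b=0$, where $\bar Q$ and $\bar b$ are the stationary means of $z_tp_t^\top$ and $z_t\sum_i r_{i,t}/N$. Let $\mathbf D$ be the diagonal matrix of stationary probabilities. Under Assumptions 1 and 2 below, the TD(λ) operator contracts the $\mathbf D$-norm by the factor $\gamma(1-\lambda)/(1-\gamma\lambda)$ [3]. Together with $\|z_t\|\le1/(1-\gamma\lambda)$, this gives

$$
-\theta^\top\bar Q\theta\ge\frac{1-\gamma}{1-\gamma\lambda}\,\theta^\top\Phi^\top\mathbf D\Phi\theta,\qquad
\|\bar b\|\le\frac{r_{\max}}{1-\gamma\lambda}.\tag{2}
$$

## IV. Decentralized Adaptive TD(λ) Learning, Assumptions, and Hard Instances

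### A. The Algorithm

Fix $\beta_1,\beta_2\in[0,1)$, $\epsilon>0$, a clipping level $G_\infty\in[\sqrt\epsilon,\infty]$, and a delay $\nu\in\{0,1\}$. Start from $\theta_{i,1}=\theta_c$, $m_0=\Delta_0=0$, and $v_0=\tilde v_0=w_0=\epsilon$. For $t\ge1$, set

$$m_t=\beta_1m_{t-1}+(1-\beta_1)g_t,\qquad v_t=\beta_2v_{t-1}+(1-\beta_2)g_t^2\tag{3}$$

$$\tilde v_t=\max(\tilde v_{t-1},v_t),\qquad \Delta_t=\tilde v_t-\tilde v_{t-1}\tag{4}$$

$$y_t=\min(w_{t-1}+\Delta_{t-\nu},G_\infty^2),\qquad w_t=Ay_t\tag{5}$$

$$\theta_{t+1}=A\theta_t+\alpha_t\,m_t/\sqrt{w_t}.\tag{6}$$

The case $\nu=1$ is D-AMSTD(λ). Here we read [1, (22)] as the consensus step that its text describes, with the neighbor's index inside the sum. The floor $\max(\cdot,\epsilon)$ in [1] is redundant because $w_t\ge\epsilon$. With $G_\infty=\infty$, the cases $\nu=1$ and $\nu=0$ are the two versions in [7]. Unless stated otherwise, $\alpha_t=\alpha$.

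### B. Assumptions

*Assumption 1:* The rewards satisfy $|\mathcal R_i(s,s')|\le r_{\max}$, the features satisfy $\|\phi(s)\|\le1$, and $\Phi$ has rank $d$.

*Assumption 2:* The chain is irreducible and aperiodic.

*Assumption 3:* The matrix $A$ is doubly stochastic, and its positive entries are the edges of a connected undirected graph, with self-loops allowed.

These are Assumptions 2–6 of [1]. Its Assumption 1 restricts the output of the algorithm and is discussed in Remark 1. For the upper bounds, we add the following.

*Assumption 4:* For some $a\in(0,1/2]$, all diagonal entries and all positive entries of $A$ are at least $a$.

We write $\sigma$ for the spectral norm of $A-\mathbb 1\mathbb 1^\top/N$.

### C. Hard Instances

*Definition 1:* Consider an instance that satisfies Assumptions 1 and 2 with $r_{\max}=\sqrt\epsilon$ and has $S=t_0+d+1$ states. Suppose that its stationary distribution $\pi$ and optimal weight satisfy

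$$
\Phi^\top\mathbf D\Phi\succeq\frac{I}{2S},\qquad
\max_s d_{TV}\big(\Pr(s_{t+1}\in\cdot\mid s_1=s),\pi\big)\le\Big(\frac34\Big)^{\lfloor t/S\rfloor},\qquad
\|\theta^*\|\le\frac{2Sr_{\max}}{1-\gamma}.\tag{7}
$$

The instance is *$(n,t_0)$-hard* if the following statements hold on every trajectory from $s_1=1$ and $\theta_c=0$.

1) Before time $t_0$, some gradient entry has absolute value at least $r_{\max}K^{n/4}$.
2) At $t=t_0$,
$$\min_i\|\theta_{i,t}-\theta^*\|\ge\alpha K^{n/10}.\tag{8}$$
3) If $G_\infty\ge r_{\max}K^{n/4}$, then (8) holds for all $t_0\le t\le t_0+K^{n/10}$.

By 1), the condition in 3) holds whenever $G_\infty$ actually bounds the gradients.

## V. Main Results

In this section, $K_0$, $c$, and $C$ are positive constants depending only on $\beta_1,\beta_2,\gamma,\lambda$. The first result isolates the cost of the delay.

*Theorem 1:* Let $\nu=1$, $K\ge K_0$, and $d\ge40$. For every network satisfying Assumption 3 and every clipping level, there is a $(d,d+1)$-hard instance in which all agents have the same rewards.

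The main lower bound concerns the cycle on $N$ agents with weights

$$a_{i,i-1}=2/3,\qquad a_{ii}=a_{i,i+1}=1/6.\tag{9}$$

This network satisfies Assumptions 3 and 4.

*Theorem 2:* Let $K\ge K_0$ and $N\ge Cd\log K$. Suppose that $\nu=1$, or that $\nu=0$ and $d\le3$. On the network (9), for every clipping level, there is an $(n,t_0)$-hard instance with

$$n=\Big\lfloor c\sqrt{Nd/\log K}\Big\rfloor,\qquad t_0\le CN^3\log K.$$

Only one agent ever receives a nonzero reward.

The next result limits what any other construction can achieve.

*Theorem 3:* Let Assumptions 1, 3, and 4 hold, with $\nu\in\{0,1\}$ and $0\le\alpha_t\le\alpha$. Fix any trajectory and a horizon $T$. Suppose that $G_\infty$ bounds the absolute values of all gradient entries up to time $T$, which is automatic if $G_\infty=\infty$. Define

$$
B=\max\Big\{2,K,T,N,d,\frac1a,\frac1{1-\beta_2},\frac{\|\theta_c\|}{\sqrt\epsilon},\frac{2+r_{\max}/\sqrt\epsilon}{1-\gamma\lambda}\Big\},\qquad
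M=\max_{i,\ t\le T}\frac{\|\theta_{i,t}\|}{\sqrt\epsilon}.
$$

Then, with $C_a$ depending only on $a$,

$$M\le\exp\Big(80\,d\log B+C_a\sqrt{Nd\log B}\Big).\tag{10}$$

If $A$ is symmetric, then $M\le B^{47d}$.

Apart from constants, the lower and upper exponents differ only in having $\log K$ or $\log B$. For large $K$, this difference disappears.

*Corollary 1:* Let $\nu=1$, $G_\infty=\infty$, $\theta_c=0$, $r_{\max}=\sqrt\epsilon$, $K\ge\max\{K_0,N,d\}$, and $T=\lceil K^4\rceil$. Let $M^*$ be the supremum of $M$ over all instances, trajectories, and networks satisfying Assumptions 1–4 with $a=1/6$. If $d\ge40$ or $N\ge Cd\log K$, then

$$\log M^*=\Theta\Big(d\log K+\sqrt{Nd\log K}\Big).\tag{11}$$

If $d\ge40$ and the supremum is restricted to symmetric $A$, then $\log M^*=\Theta(d\log K)$.

Finally, we record two ways to exclude exponential growth. Consensus on a maximum is mentioned as an option in [7], and minimum consensus on step sizes is used in [16].

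*Proposition 1:* Let Assumptions 3 and 4 hold and $0\le\alpha_t\le\alpha$. Consider either of the following cases.

1) The matrix $A$ is symmetric, $\nu=0$, and $G_\infty=\infty$. Put $\Gamma=\alpha\sqrt{N/(a(1-\beta_2))}$.
2) Rule (5) is replaced by $w_{i,t}=\max(\tilde v_{i,t},\max_{k:a_{ik}>0}w_{k,t-1})$. Put $\Gamma=\alpha/\sqrt{1-\beta_2}$.

Then, on every trajectory,

$$\|\theta_{i,t}-\theta_c\|\le t\sqrt d\,\Gamma,\qquad \frac1N\sum_i\|\theta_{i,t}-\overline\theta_t\|^2\le\frac{d\,\Gamma^2}{(1-\sigma)^2}.\tag{12}$$

*Remark 1:* Assumption 1 of [1] bounds the differences $\|\theta_{i,t}-\theta_{k,t}\|$ by $D_\infty$, and [1, Lemma 1] infers the gradient bound $((1+\gamma)D_\infty+r_{\max})/(1-\gamma\lambda)$. In Theorem 1, all agents coincide, so every $D_\infty>0$ is admissible and the inference fails. If the assumption is instead read as a bound on the iterates, Theorems 1 and 2 show that $D_\infty$ can be exponentially large.

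*Remark 2:* The lower bounds do not conflict with guarantees for small $K$. They show that a restriction $\alpha=O(\sqrt\epsilon)$ is necessary for any general error bound that is polynomial in the instance and network parameters. For example, fix $K\ge K_0$ and $d=1$. On the cycle (9), the number of states, the mixing time, the conditioning, and $1/(1-\sigma)$ are polynomial in $N$, while the error is $\alpha e^{\Omega(\sqrt N)}$.

*Remark 3:* Nonsymmetric weights are allowed by [1, Assumption 6], although the ordering of eigenvalues there suggests that symmetric weights were in mind. Theorem 1 and the last statement of Theorem 3 cover that reading.

## VI. Nonasymptotic Analysis

Dividing the weights, the rewards, $\alpha$, and $G_\infty$ by $\sqrt\epsilon$ leaves the algorithm unchanged in form. We therefore take $\epsilon=1$ and $\alpha=K$ throughout this section. In Sections VI-A to VI-C, $K_0$ is enlarged as needed, always independently of $n$, $N$, and $d$.

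### A. Common Tools

*Lemma 1:* Under Assumptions 1 and 3,

$$1\le w_{t-1}\le y_t\le G_\infty^2,\qquad \Delta_t\le g_t^2,\qquad (1-\beta_2)\max(g_t^2,m_t^2)\le\tilde v_t\tag{13}$$

$$\|g_{i,t}\|\le\frac{r_{\max}+2\|\theta_{i,t}\|}{1-\gamma\lambda},\qquad \sum_iw_{i,t}\ge\min\big(G_\infty^2,\max_i\tilde v_{i,t-\nu}\big).\tag{14}$$

*Proof:* The first claim follows by induction, and the second from $v_t\le\tilde v_{t-1}+g_t^2$. For the third, use $|m_t|\le\max_{s\le t}|g_s|$ and $(1-\beta_2)g_s^2\le v_s$. The gradient bound follows from (1).

For the last claim, fix a coordinate. The sum $\sum_iw_{i,t}$ is nondecreasing in $t$. It equals $\sum_i\tilde v_{i,t-\nu}$ until clipping first occurs, and it is at least $G_\infty^2$ from then on. ∎

A *script* of length $t_0$ consists of vectors $z_1,\ldots,z_{t_0}$ with $\|z_t\|\le1/2$ and $z_{t_0}=0$, together with rewards $r_{i,t}\in[-1,1]$ for $t<t_0$. It defines an instance on the states $1,\ldots,S$, where $S=t_0+d+1$, as follows.

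- Each state $s<S$ moves to $s+1$. State $S$ moves to state $1$ with probability $1/S$ and otherwise stays.
- State $t\le t_0$ has feature $z_t-\gamma\lambda z_{t-1}$. The next $d$ states have features $e_1,\ldots,e_d$, and $\phi(S)=0$.
- The transition out of $t<t_0$ pays $r_{i,t}$. All other rewards are zero.

Starting from $s_1=1$, the traces are exactly the prescribed vectors. For $t<t_0$,

$$p_t=\gamma z_{t+1}-(1+\gamma^2\lambda)z_t+\gamma\lambda z_{t-1},\qquad \|p_t\|\le2,\qquad \|g_{i,t}\|\le|r_{i,t}|+\|\theta_{i,t}\|.\tag{15}$$

A step with $z_t=0$ is called *idle*. All gradients and increments vanish at an idle step.

*Lemma 2:* Let $n\ge40$ and $K\ge K_0$. Suppose that a script with $t_0+d\le K^{n/8}$ has the following properties.

1) It produces a gradient entry of absolute value at least $K^{n/4}$.
2) We have $X:=\|\overline\theta_{t_0}\|\ge K^{n/4}$, and every agent satisfies $\|\theta_{i,t_0}-\overline\theta_{t_0}\|\le1$ and $\|m_{i,t_0-1}\|\le X$.
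3) If $G_\infty\ge K^{n/4}$, then $w_{t_0}\ge K^{2n/5}$.

Then its instance is $(n,t_0)$-hard.

*Proof:* Assumptions 1 and 2 hold by construction. Every state $s<S$ has stationary probability $1/(2S-1)$, which gives the first bound in (7). From any state, the chain is at $S$ after $S$ steps with probability at least $(1-1/S)^S\ge1/4$, which gives the second. The third follows from (2).

In particular, $\|\theta^*\|\le4K^{n/8}/(1-\gamma)$. Hence every point of the ball of radius $X/2$ around $\overline\theta_{t_0}$ is at distance at least $K^{n/5}\ge K^{1+n/10}$ from $\theta^*$. This proves (8) at $t_0$.

Now let $G_\infty\ge K^{n/4}$. By (13), $w_t\ge K^{2n/5}$ for all $t\ge t_0$. While all agents remain in the ball, their gradients and momenta have norm at most $4X/(1-\gamma\lambda)$. Averaging does not increase the largest distance from the center. Within $K^{n/10}$ steps, that distance is therefore at most

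$$1+K^{n/10}K^{1-n/5}\frac{4X}{1-\gamma\lambda}\le\frac X2.$$

By induction, no agent leaves the ball during this period. ∎

*Lemma 3:* Let $\|z_h\|\le1/2$ and $\|p_h\|\le2$, and let $H_h$ be diagonal matrices with entries in $[0,1]$. Suppose that $|p_{h+1}^\top H_hz_h|\ge\mu>0$ for $1\le h<n$. Starting from $\theta_1=m_0=0$ and $\delta_1=1$, define

$$m_h=\beta_1m_{h-1}+(1-\beta_1)z_h\delta_h,\qquad \theta_{h+1}=\theta_h+KH_hm_h,\qquad \delta_{h+1}=p_{h+1}^\top\theta_{h+1}.$$

If $K$ is large enough in terms of $\beta_1$ and $\mu$, then $|\delta_{h+1}|\ge K^{3/4}|\delta_h|$ for $h<n$, and $\|m_h\|\le|\delta_h|/2$ for $h\le n$.

*Proof:* Put $\kappa=(1-\beta_1)\mu/2$, and take $K$ so large that $\kappa K\ge\max\{2,3/\kappa,K^{3/4}\}$. We show by induction that $|\delta_{h+1}|\ge\kappa K|\delta_h|$.

The earlier cases give $\|m_k\|\le|\delta_k|/2$ for $k\le h$. Write

$$\theta_{h+1}=K(1-\beta_1)\delta_hH_hz_h+R,\qquad R=K\beta_1H_hm_{h-1}+K\sum_{k<h}H_km_k.$$

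For $h=1$, we have $R=0$. Otherwise, $\|R\|\le\frac32K|\delta_{h-1}|\le\frac{3}{2\kappa}|\delta_h|$. Thus $|\delta_{h+1}|\ge(2\kappa K-3/\kappa)|\delta_h|\ge\kappa K|\delta_h|$. ∎

### B. Proof of Theorem 1

Take $t_0=d+1$ and

$$z_h=\frac{(-1)^h}{4}\sum_{j\le h}2^{j-h}e_j,\qquad 1\le h\le d.$$

Every agent receives reward $1$ at the first step and no other reward in the script. All agents then have identical variables, so we drop the agent index.

Coordinate $h$ receives no gradient before step $h$. Since $\nu=1$, it follows that $w_h(h)=1$. By (15), both $(-1)^hp_{h+1}$ and $(-1)^hz_h$ are nonnegative for $h<d$. Their $h$th entries are at least $1/8$ and $1/4$, respectively. Lemma 3 therefore applies with $H_h=\operatorname{diag}(1/\sqrt{w_h})$ and $\mu=1/32$, and it gives $|\delta_d|\ge K^{3(d-1)/4}$.

Every entry of $g_d$ has absolute value at least $2^{-d-1}|\delta_d|\ge K^{d/4}$. Moreover,

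$$|\theta_{d+1}(d)|=K(1-\beta_1)|\delta_d|/4\ge|\delta_d|\ge\max\{K^{d/4},\|m_d\|\}.$$

If $G_\infty\ge K^{d/4}$, then $w_{d+1}=\min(\tilde v_d,G_\infty^2)\ge(1-\beta_2)K^{d/2}\ge K^{2d/5}$. Finally, $2d+1\le K^{d/8}$. Lemma 2 with $n=d$ completes the proof. ∎

### C. Proof of Theorem 2

We play the same block of $n$ steps repeatedly. Between blocks, the drift clears $w$ near agent $0$, but the records $\tilde v$ stay in place. Each repetition therefore follows the nonadaptive algorithm for more steps than the preceding one.

*The block:* Define $\zeta_1,\ldots,\zeta_n$ and $b$ by the following table, where coordinate indices are taken modulo $d$.

| Case | $\zeta_h$ | $b$ | $\mu$ |
|---|---|---|---|
| $d\le3$ | $(-1)^h\mathbb 1_d/(2\sqrt d)$ | $1$ | $1/4$ |
| $d\ge4,\ \lambda>0$ | $e_h/2$ | $d-2$ | $\gamma\lambda/4$ |
| $d\ge4,\ \lambda=0$ | $(e_{h-1}+e_h)/4$ | $d-2$ | $1/16$ |

Put $\zeta_0=\zeta_{n+1}=0$, and define $p_h$ by (15) with $z_h=\zeta_h$. Direct substitution gives the following facts.

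- We have $1/4\le\|\zeta_h\|\le1/2$, and $|p_{h+1}^\top\zeta_h|\ge\mu$ for $1\le h<n$.
- Each $p_h$ has at most three nonzero entries, so $\|p_h\|_1\le4$.
- For $d\ge4$, the supports of $\zeta_h$ and $p_h$ lie in $\{h-1,h\}$ and $\{h-1,h,h+1\}$, respectively.
- For every $j$, any $d$ consecutive steps include one with $|\zeta_h(j)|\ge1/4$.

*The script:* Let $\rho=\max\{\beta_1,\sqrt{\beta_2},\sqrt{5/6}\}$. Choose $W=\lceil C_1n\log K\rceil$, with $C_1$ depending only on $\rho$, so that

$$2(2K)^n(1+KW)\rho^W\le K^{-7n}.\tag{16}$$

Put $q=\lceil n/b\rceil$. The script has $q+1$ stages, each consisting of $W$ idle steps followed by the block. In stage $k$, agent $0$ receives a reward $r$ at the first step of the block, and all other rewards vanish. For $k\le q$, we take $r=2^{-k}$. In the last stage, $r\in\{0,\pm r_*\}$ with $r_*=2^{-q-1}$ will be chosen later.

The stages end at time $T_1=(q+1)(W+n)$. They are followed by $W'=\lceil C_2N^3\log K\rceil\ge W$ idle steps, where $C_2$ depends only on $\rho$, and $t_0=T_1+W'+1$.

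*The parameters:* If $n\ge40d$, then $q+2\le4n/d$, and so $T_1+W=O(n^2\log K/d)$. We choose $c$ small enough that $n=\lfloor c\sqrt{Nd/\log K}\rfloor$ then gives $2(T_1+W)+3\le N$. Taking $C\ge(40/c)^2$ ensures that $n\ge40d$. Since $N\le4n^2\log K/c^2$, we also have, for $K\ge K_0$,

$$N\le K^{n/40},\qquad t_0+d\le K^{n/8}.\tag{17}$$

The influence of a reward travels at most one edge per step. Up to time $T_1+W$, we may therefore regard the agents as indexed by $\mathbb Z$. Put $\eta=K^{-6n}$.

*Lemma 4:* At the start of every block, all entries of $\theta_i$, $m_i$, $\sqrt{v_i}$, and $w_i-1$ have absolute value at most $\eta$ for $|i|\le2n$. If the last reward is $r=0$, then $w_i\le1+\eta$ for $|i|<n$ throughout the last block and the following $W$ steps.

*Proof:* Define $\|x\|_*=\sup_i2^{-i/2}\|x_i\|$. The weights (9) satisfy $\sum_ka_{ik}2^k=\frac562^i$. Hence $\|Ax\|_*\le\rho\|x\|_*$, and $\|\sqrt{Ax}\|_*\le\rho\|\sqrt x\|_*$ for $x\ge0$.

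Let $u_t=w_t-1+\nu\Delta_t$. By (5) and (13),

$$\|\sqrt{u_t}\|_*\le\rho\|\sqrt{u_{t-1}}\|_*+\|g_t\|_*.\tag{18}$$

Let $E_t$ be the largest of the $*$-norms of $\theta_{t+1}$, $m_t$, $(v_t-\beta_2^t)^{1/2}$, and $\sqrt{u_t}$. Within a block, (15) gives $\|g_t\|_*\le E_{t-1}+|r|$, and thus

$$E_t+|r|\le2K(E_{t-1}+|r|).\tag{19}$$

A run of $W$ idle steps multiplies $E$ by at most $(1+KW)\rho^W$. Since $E_0=0$, induction with (16) shows that $E\le K^{-7n}$ at the start of every block. At those times, we also have $\beta_2^{t/2}\le K^{-7n}$. The first claim follows because $(2^n+1)K^{-7n}\le\eta$.

If $r=0$, then (19) gives $\|\sqrt u\|_*\le(2K)^nK^{-7n}$ during the block. By (18), this bound continues to hold at the idle steps. Therefore, $w_i-1\le2^n(2K)^{2n}K^{-14n}\le\eta$ for $|i|<n$. ∎

Within a block, we index time by $h=1,\ldots,n$. The *reference run*, marked by $\circ$, plays one block with $r=1$, starts from $\theta=m=v=0$, and holds $w$ equal to $1$. It satisfies $g^\circ_{i,h}=0$ for $|i|\ge h$. By (15), the norms of $g^\circ_{i,h}$ and $m^\circ_{i,h}$ are at most $(2K)^n$. Define

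$$\Lambda=\{(i,h):1\le h\le n,\ |i|\le2n-h\},\qquad \xi_h=\eta(2K)^n(9K)^h\le K^{-3n}.$$

*Lemma 5:* In stage $k$, the following statements hold for $(i,h)\in\Lambda$.

1) If $h\le kb$, then $|\delta_{i,h}-r\delta^\circ_{i,h}|\le\xi_h$.
2) If $h\le(k-1)b$, then $\Delta_{i,h}=0$.

*Proof:* We use induction on $k$ and, within each stage, on $h$.

For 1), let $h\le kb$ and $p_h(j)\ne0$. We first claim that coordinate $j$ has no increment in $\Lambda$ at any step $h'\le h-1-\nu$. For $h'\le(k-1)b$, this follows from 2), which settles the case $b=1$. In the remaining case, $b=d-2$, $\nu=1$, and $(k-1)b<h'\le h-2$. The gradient at step $h'$ is then supported in $\{h-d+2,\ldots,h-2\}$. This set is disjoint modulo $d$ from $\{h-1,h,h+1\}$, so the claim follows from $\Delta\le g^2$.

Unrolling (6) expresses $\theta_{i,h}(j)$ through the initial weights and the local steps at pairs $(i',h')$ with $h'<h$ and $|i'|\le2n-h'-1$. By (5), $w_{i',h'}(j)$ at such a pair depends only on initial values within distance $2n$ of agent $0$, and on increments in $\Lambda$ up to step $h'-\nu$. The claim and Lemma 4 give $1\le w_{i',h'}(j)\le1+\eta$. By the induction hypothesis,

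$$\Big|\frac{m_{i',h'}(j)}{\sqrt{w_{i',h'}(j)}}-r\,m^\circ_{i',h'}(j)\Big|\le\eta+\frac{\xi_{h'}}2+(2K)^n\eta\le\xi_{h'}.$$

Consequently,

$$|\theta_{i,h}(j)-r\theta^\circ_{i,h}(j)|\le\eta+K\sum_{h'<h}\xi_{h'}\le\Big(\frac19+\frac18\Big)\xi_h\le\frac{\xi_h}4.$$

Since $\|p_h\|_1\le4$, statement 1) follows.

For 2), let $h\le(k-1)b$ and fix any coordinate $j$. Statement 1) holds at agent $i$ up to step $h$ in both stages $k-1$ and $k$. The number $\sqrt{v_{i,h}(j)}$ is a weighted Euclidean norm of its initial value and the gradient entries, with weights summing to one. In both stages, it therefore differs from $|r|\sqrt{v^\circ_{i,h}(j)}$ by at most $1/3$.

Put $x=2^{-(k-1)}\sqrt{v^\circ_{i,h}(j)}$. After stage $k-1$, the square root of the record at this agent and coordinate is at least $\max\{1,x-1/3\}$. In stage $k$,

$$\sqrt{v_{i,h}(j)}\le x/2+1/3\le\max\{1,x-1/3\}.$$

The record is not exceeded, so $\Delta_{i,h}(j)=0$. ∎

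Lemma 5 gives no control of the agents far downstream, whose weights could cancel those near agent $0$ in the average. We handle this through the sign of the last reward.

*Completion of the proof:* Compare the three runs with last reward $0$, $r_*$, and $-r_*$. In the last block, their gradients agree for $|i|\ge n$, because the reward has not yet influenced those agents. For $|i|<n$, no run has an increment, by Lemma 5 and $qb\ge n$. Hence $w$ is the same in all three runs up to time $t_0$.

Mark the runs with rewards $\pm r_*$ by $\pm$. Summing (6) over agents and time gives

$$N(\overline\theta^+_{t_0}-\overline\theta^-_{t_0})=K\sum_{h=1}^n\sum_{|i|<n}\omega_{i,h}\odot(g^+_{i,h}-g^-_{i,h}),\qquad
\omega_{i,h}=\sum_{h'=h}^{n+W'}\frac{(1-\beta_1)\beta_1^{h'-h}}{\sqrt{w_{i,h'}}},\tag{20}$$

where time is counted from the start of the last block. Lemma 4 and $\beta_1^W\le\eta$ give $1-2\eta\le\omega_{i,h}\le1$. By Lemma 5, each summand of the double sum is within $2\xi_n$ of $2r_*g^\circ_{i,h}$. Replacing all of them changes (20) by at most $4n^2K\xi_n\le1$.

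Since the columns of $A$ sum to one, the sums $\delta_h=\sum_i\delta^\circ_{i,h}$ follow the recursion of Lemma 3 with $H_h=I$. Thus $|\delta_h|\ge K^{3(h-1)/4}$ and $\|\sum_h\zeta_h\delta_h\|\ge|\delta_n|/8$. Using $r_*\ge2^{-n-1}$ and (17), we obtain

$$N\|\overline\theta^+_{t_0}-\overline\theta^-_{t_0}\|\ge r_*K^{3n/4}/4-1\ge2NK^{n/4}.$$

For one of the two signs, therefore, $\|\overline\theta_{t_0}\|\ge K^{n/4}$. We fix that sign.

Next, for each coordinate $j$, choose $h\in(n-d,n]$ with $|\zeta_h(j)|\ge1/4$. Then $|\delta_h|\ge K^{3n/8}$, so some $|i|<n$ has $|\delta^\circ_{i,h}|\ge K^{3n/8}/(2n)$. Lemma 5 gives

$$|g_{i,h}(j)|\ge\frac14\Big(\frac{r_*K^{3n/8}}{2n}-1\Big)\ge K^{n/4}.\tag{21}$$

It remains to use the final idle steps. The matrix (9) is circulant, with eigenvalues $\frac23\bar\omega+\frac16+\frac16\omega$ over the $N$th roots of unity $\omega$. Hence $1-\sigma\ge c'/N^2$ for an absolute constant $c'>0$. By (15) and $T_1\le N$, all weights and momenta have norm at most $(2K)^N$ at the end of the last block. For $C_2$ large enough,

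$$\|\theta_{i,t_0}-\overline\theta_{t_0}\|\le\sqrt N(2K)^N(1+KW')\max\{\sigma,\beta_1\}^{W'}\le1.$$

Likewise, $\|m_{i,t_0-1}\|\le1$, and every entry of $A^{W'}$ is at least $1/(2N)$. If $G_\infty\ge K^{n/4}$, then (13), (14), and (21) yield

$$w_{t_0}\ge A^{W'}w_{T_1+1}\ge\frac{(1-\beta_2)K^{n/2}}{2N}\ge K^{2n/5}.$$

All hypotheses of Lemma 2 hold, and Theorem 2 follows. ∎

### D. Proof of Theorem 3

We first trace a large weight backward in time. This produces many occasions on which an agent has made a large report but holds a small value of $w$.

*Lemma 6:* Let $n\ge1$ be an integer with $M\ge B^{10n}$. Choose $k_0$ and $s_0\le T$ with $\|\theta_{k_0,s_0}\|=M$. For $l=1,\ldots,n$, there are agents $k_l$, coordinates $j_l$, and times $s_l\le u_l<s_{l-1}$ such that

$$\Delta_{k_l,s_l}(j_l)\ge M^2B^{-18n},\qquad w_{k_l,u_l}(j_l)\le B^{18n},\qquad \prod_{l=1}^n\chi_l\ge B^{-9n},\tag{22}$$

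where $\chi_l=(A^{s_{l-1}-1-u_l})_{k_{l-1}k_l}$.

*Proof:* Write $x_l=\|\theta_{k_l,s_l}\|$, and suppose that $x_{l-1}\ge B^{10}$. Unrolling (6) expresses $\theta_{k_{l-1},s_{l-1}}-\theta_c$ as a sum of at most $TNd\le B^3$ terms, one for each earlier time, agent, and coordinate. The sum has norm at least $x_{l-1}/B$, and $\alpha_t\le B$. Hence some triple $(u_l,k_l,j_l)$ satisfies

$$\chi_l|m_{k_l,u_l}(j_l)|/\sqrt{w_l}\ge B^{-5}x_{l-1},\qquad w_l:=w_{k_l,u_l}(j_l).$$

By (13), the corresponding record is at least $m_{k_l,u_l}(j_l)^2/B\ge2$. It equals $1$ plus at most $B$ increments. One of these, denoted by $\Delta_l$ and made at a time $s_l\le u_l$, is thus at least $m_{k_l,u_l}(j_l)^2/B^3$.

In particular, $\sqrt{\Delta_l}\ge B^3$. Lemma 1 also gives $\sqrt{\Delta_l}\le B(1+x_l)$, so $x_l\ge1$ and

$$B^{-7}x_{l-1}\sqrt{w_l}/\chi_l\le\sqrt{\Delta_l}\le B^2x_l.\tag{23}$$

Since $\sqrt{w_l}/\chi_l\ge1$, we get $x_l\ge MB^{-9l}$. The construction therefore continues for $n$ steps, and the first bound in (22) holds. Multiplying (23) over $l$ and using $x_n\le M=x_0$ gives $\prod_l\sqrt{w_l}/\chi_l\le B^{9n}$. This proves the other two bounds. ∎

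Suppose now that $l<l'$ and $j_l=j_{l'}=j$. Put $s=s_{l'}+\nu$, $t=u_l$, and $\tau=t-s+1\ge1$. Because $G_\infty$ bounds the gradient entries, (5) and (13) give $y_s\ge\Delta_{s-\nu}$. Chaining the factors $\chi_{l+1},\ldots,\chi_{l'}$ uses $\tau'\le s_l-s_{l'}\le\tau$ steps. Hence

$$y_{k_{l'},s}(j)\ge M^2B^{-18n},\qquad w_{k_l,t}(j)\le B^{18n},\qquad (A^{\tau'})_{k_lk_{l'}}\ge B^{-9n}.\tag{24}$$

Also, $w_t\ge A^\tau y_s$ by (13).

*Symmetric weights:* For every $h\ge0$, we have $(A^{2h})_{kk}=\|A^he_k\|^2\ge1/N$. Thus all diagonal entries of all powers of $A$ are at least $a/N\ge B^{-2}$.

Take $n=d+1\le2d$. If $M<B^{10n}$, there is nothing to prove. Otherwise, two of the coordinates in Lemma 6 coincide, and (24) gives

$$B^{18n}\ge B^{-9n}\cdot B^{-2}\cdot M^2B^{-18n}.$$

Therefore, $M^2\le B^{47n}$, and $M\le B^{47d}$.

*General weights:* Here a large report can disappear from a neighborhood. We bound how often this happens by fixing a coordinate $j$ and using the potential

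$$\mathfrak L(t)=\sum_{i=1}^N\log w_{i,t}(j).\tag{25}$$

*Lemma 7:* The function $\mathfrak L$ is nondecreasing. Let $1\le s\le t$ and $\tau=t-s+1$. Suppose that agents $i$ and $k$ are at graph distance at most $\tau$, and that $y_{i,s}(j)\ge Ne^\ell w_{k,t}(j)$ with $\ell>0$. Then

$$\mathfrak L(t)-\mathfrak L(s-1)\ge c_a\ell^2,$$

where $c_a>0$ depends only on $a$.

*Proof:* We suppress the coordinate $j$. By (13) and double stochasticity,

$$\mathfrak L(u)-\mathfrak L(u-1)\ge\sum_{f=1}^N\Big[\log\sum_{f'}a_{ff'}y_{f',u}-\sum_{f'}a_{ff'}\log y_{f',u}\Big].\tag{26}$$

Each bracket is nonnegative by Jensen's inequality, which proves monotonicity.

Let $f'\ne f$ be a neighbor of $f$. Split off mass $a$ from each of $a_{ff}$ and $a_{ff'}$, and assign the mass $2a$ to $(y_{f,u}+y_{f',u})/2$ before applying Jensen's inequality. This shows that the bracket of $f$ is at least

$$2a\log\cosh\big(\tfrac12(\log y_{f,u}-\log y_{f',u})\big).\tag{27}$$

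Fix $u\in[s,t]$. Since $y_u\ge A^{u-s}y_s$ and columns sum to one, some agent within distance $\tau$ of $i$ has $y_u\ge y_{i,s}/N$. Since $w_t\ge A^{t-u+1}y_u$ and rows sum to one, some agent within distance $\tau$ of $k$ has $y_u\le w_{k,t}$. These two agents are joined by a simple path of at most $3\tau$ edges, along which $\log y_u$ changes by at least $\ell$.

Apply (27) at the first endpoint of each edge of the path. Padding with zero terms and using the convexity of $\log\cosh$, we obtain

$$\mathfrak L(u)-\mathfrak L(u-1)\ge6a\tau\log\cosh\big(\ell/(6\tau)\big).$$

Assumption 4 gives $w_{k,t}\ge a^\tau y_{i,s}$, so $\ell/\tau\le\log(1/a)$. On this range, the right-hand side is at least $c_a\ell^2/\tau$. Summing over the $\tau$ values of $u$ proves the lemma. ∎

To prove (10), take $n=\lfloor\log M/(40\log B)\rfloor$. If $n<2d$, then $M<B^{80d}$, and we are done.

Otherwise, some coordinate $j$ occurs at least $n/d\ge2$ times in Lemma 6. Group its consecutive occurrences into at least $n/(3d)$ disjoint pairs. The corresponding intervals $[s,t]$ are disjoint, because $s_l\le u_l<s_{l-1}$. By (24) and $M^2B^{-36n}/N\ge M$, Lemma 7 applies to each pair with $\ell=\log M$.

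On the other hand, $\mathfrak L(0)=0$, and every entry of $w_T$ is at most $1+TB^2(1+M)^2\le M^3$. Hence

$$\frac{n}{3d}\,c_a\log^2M\le\mathfrak L(T)\le3N\log M.$$

Since $n\ge\log M/(80\log B)$, we conclude that $\log^2M\le720Nd\log B/c_a$. This proves (10). ∎

### E. Proofs of Corollary 1 and Proposition 1

*Proof of Corollary 1:* Here $B=T$, so Theorem 3 gives the upper bounds. If $N\ge Cd\log K$, the second term of (11) dominates up to a constant, and we use Theorem 2. Otherwise, the first term dominates up to a constant, and we use Theorem 1. The latter also applies to symmetric networks. In both theorems, $n\ge40$ and $t_0+d\le K^4$. Thus (7) and (8) give $M\ge K^{n/10}$. ∎

*Proof of Proposition 1:* In case 1), $w_t=1+\sum_{s\le t}A^{t-s+1}\Delta_s$. The bound $a/N$ on diagonal entries then gives $w_{i,t}\ge(a/N)\tilde v_{i,t}$. In case 2), $w_{i,t}\ge\tilde v_{i,t}$ by definition.

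Since $(1-\beta_2)m_t^2\le\tilde v_t$, every entry of every local step is at most $\Gamma$ in absolute value. Unrolling (6) gives the first bound in (12). Each iteration multiplies the Frobenius norm of the disagreement by at most $\sigma$ and adds at most $\sqrt{Nd}\,\Gamma$. This gives the second. ∎

## VII. A Worked Example

The effect of the delay can be computed exactly for ordinary tile features and any learning-rate schedule. Consider a corridor $1\to2\to\cdots\to d+1$ with

$$\phi(1)=e_1/\sqrt2,\qquad \phi(h)=(e_{h-1}+e_h)/\sqrt2\quad(2\le h\le d),\qquad \phi(d+1)=0.$$

Agent $i$ receives reward $r_i$ on the first transition and zero on the others. Run D-AMSTD(λ) from $\theta_c=0$.

Coordinate $h$ receives its first gradient at step $h$, when $w_{i,h}(h)=\epsilon$. Therefore,

$$\theta_{i,h+1}(h)=\alpha_h(1-\beta_1)\delta_{i,h}/\sqrt{2\epsilon}.$$

All later coordinates are still zero, so $\delta_{i,h+1}=-\theta_{i,h+1}(h)/\sqrt2$ for $h<d$. For every network, clipping level, $\lambda$, and $\beta_2$, it follows that

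$$|\delta_{i,d}|=|r_i|\prod_{h=1}^{d-1}\frac{\alpha_h(1-\beta_1)}{2\sqrt\epsilon}.\tag{28}$$

The experiments in [1] include $\beta_1=0.9$ and $\alpha_t=0.5/\sqrt{t+1}$, but do not report $\epsilon$. With $\epsilon=10^{-8}$, $r_i=1$, and ten features, (28) equals $250^9/\sqrt{10!}\approx2\times10^{18}$ after one pass. This corridor is a different task from the one tested in [1].

## VIII. Conclusion

Once a constant learning rate exceeds a fixed multiple of $\sqrt\epsilon$, D-AMSTD(λ) admits no error bound that is polynomial in the problem and network parameters. The delay in the second moment can cost a factor exponential in $d$, and drift in the network can raise the exponent to order $\sqrt{Nd}$. For networks with self-loops and weights bounded below, and for a clipping level that bounds the gradients, these exponents are optimal up to logarithmic factors over polynomial horizons. Maximum consensus restricts the growth to be linear in time, although we have not proved a convergence rate for that variant. We have also not optimized $K_0$ or extended Theorem 2 to diminishing learning rates.
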